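\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cm}{\mathcal M}
\newcommand{\cv}{\mathcal V}
\newcommand{\ca}{\mathcal A}
\newcommand{\be}{\mathbf e}
\newcommand{\DG}{\mathrm DG}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\qf}{qf}

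\begin{document}
\title{A Riemannian Inexact Newton-CG Method for Nonnegative Inverse
Eigenvalue Problems: A Sign Condition and Polynomial Iteration Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Bai and Jin proved that their Riemannian inexact Newton-CG method for
the nonnegative inverse eigenvalue problem converges quadratically if the
iterates have an accumulation point with a surjective differential. We study
this method with a multiplicative retraction and a different inner stopping
test, from starting points whose Hadamard factor has no zero entry. For every
spectrum, we show that a sequence with an accumulation point converges. It
converges quadratically to a positive solution unless the cokernel of the
differential at the limit contains a nonzero \emph{nonnegative} matrix. We then
remove all assumptions on the iterates for spectra with a dominant Perron root
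$\la_1$. Suppose that the trace $s$ is positive and
$\sum_{i\ge2}|\la_i|^2=\eps^2\la_1^2$. After the spectrum is scaled to an
inverse polynomial size, a randomly started run finds an exact solution in
$O(n^6\max\{1,\la_1/s\}^6)$ iterations and converges quadratically, with
probability $1-O(\eps^4)$. The constants do not depend on $n$, but are not
computed. A variant with prescribed diagonal also treats trace zero.
\end{abstract}

\section{Introduction}

A real matrix is called nonnegative if it has no negative entry, and positive
if every entry is positive. Such matrices describe Markov chains, population
models and input-output models, whose long-term behaviour is governed by the
eigenvalues \cite{BP}. We are interested in the nonnegative inverse eigenvalue
problem.

\medskip
{\bf NIEP.} {\em For a list $\la_1,\dots,\la_n$ of complex numbers that is closed
under conjugation, construct a nonnegative $n\times n$ matrix whose spectrum is
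this list.}
\medskip

A list for which this is possible is called realizable. Solvability conditions
are surveyed in \cite{JMPP}; see in particular \cite{BH,Guo,L12,LS}. Deciding
realizability is NP-hard \cite{BC}, so a polynomial bound can be expected only
for restricted classes of spectra. General numerical approaches include
isospectral flows \cite{CD} and alternating projections \cite{Orsi}.

Zhao, Bai and Jin \cite{ZBJ} wrote the NIEP as an equation $G(S,Q,V)=0$ on a
product manifold and solved it by an inexact Newton-CG method. Their main
result \cite[Theorems 3.5 and 3.7]{ZBJ} gives convergence to a solution at a
quadratic rate, provided that the iterates have an accumulation point at which
$\DG$ is surjective. The method has been adapted to other structured problems
\cite{CLJ,WZB} and to a dogleg globalization \cite{ZYBJ}, with a rank condition
retained for the quadratic rate. For Levenberg--Marquardt methods, local
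convergence is known under an error bound \cite{AOT} or a H\"older error bound
\cite{AAFV}, and the global iteration bounds of \cite{AOT} concern approximate
stationary points. We know of no condition on the spectrum under which these
methods were proved to find a solution from a starting point not assumed to be
near one.

In this paper we change the retraction on the $S$-factor and one stopping test
of the CG method, and we require $S^0$ to have no zero entry. We obtain the
following results.
\begin{enumerate}
\item For every spectrum the iteration is well defined, and it converges
whenever it has an accumulation point $\overline X$. For quadratic convergence
to a solution, the condition $\ker\DG(\overline X)^*=\{0\}$ is weakened to the
condition that this kernel contain no nonzero nonnegative matrix
(Theorems \ref{th:global} and \ref{th:quad}).
\item Suppose that $Q^0$ is a Schur basis of some positive solution, in the
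sense of \eqref{eq:slice}, and that the data are scaled to be small. Then no
assumption on the iterates is needed, $S^0$ and $V^0$ need not be close to a
solution, and the number of iterations is polynomial in a condition number
(Theorem \ref{th:poly}).
\item If the trace is positive, a random $Q^0$ has this property with
probability $1-O(\eps^4)$, where $\eps^2=\sum_{i\ge2}|\la_i|^2/\la_1^2$. This
gives the iteration bound in the abstract (Theorem \ref{th:random}). The
estimate holds for every $n$ and puts no further restriction on the individual
eigenvalues. In particular, some of them may be of order $\la_1$.
\end{enumerate}

Several ideas come from elsewhere. Multiplicative retractions for positive
matrices are used in \cite{WZB}. Our proof of convergence follows the
\L ojasiewicz--Kurdyka method \cite{AMA,Ku}, applied in a metric that degenerates
at solutions. The relation between squared variables and relative entropy is
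known from linear programming \cite{ABB,WGM}, and Doikov \cite{Do} proved global
linear convergence of a gradient-regularized Newton method for convex functions
of exponential type. The analysis of the random start is a matrix analogue of
Kashin's theorem \cite{Ka}. It uses a barrier potential as in discrepancy theory
\cite{BLV,PV} and Brauer's rank-one modification \cite{Br}.

We use the following notation. The symbol $\|\cdot\|$ is the Euclidean or
Frobenius norm, $\ip{\cdot}{\cdot}$ is its inner product, and $\|\cdot\|_p$ is the
entrywise $\ell_p$ norm. We write $[A,B]=AB-BA$. The operations $\odot$,
$\oslash$, $\exp$ and $\log$ act entrywise. The vector of ones is $\be$, the
coordinate vectors are $e_j$, and $\avg_j$ is the mean over $j=1,\dots,n$. The
relation $a\lesssim b$ means $a\le cb$ for a constant $c$ whose dependence is
specified in each section.

Section \ref{sec:method} describes the method and section \ref{sec:conv}
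analyses its convergence. Section \ref{sec:ext} treats prescribed diagonal
entries, and section \ref{sec:concl} concludes. The estimates for the retraction
and for random bases are proved in the appendices.

\section{Riemannian inexact Newton-CG method}\label{sec:method}

We recall the equation of \cite{ZBJ} and then state the iteration.

\subsection{Reformulation}

In view of the Perron--Frobenius theorem we assume that $\la_1$ is positive and
of maximal modulus. Represent each nonreal pair $a\pm b\sqrt{-1}$ by
$\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$, and group the real
numbers among $\la_2,\dots,\la_n$ into diagonal $2\times2$ blocks. Put
\[
\La=\mathrm{blkdiag}(\la_1,M_1,\dots,M_\ell),\qquad
\cv=\{V\in\R^{n\times n}\mid V_{ij}=0\text{ if }i\ge j\text{ or }\La_{ij}\ne0\}.
\]
Here the $2\times2$ blocks are listed by nondecreasing Frobenius norm, and a
leftover real number forms a last block of size one. This ordering differs from
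that of \cite{ZBJ} and matters only for the random start. For $X=(S,Q,V)$ in
$\cm=\R^{n\times n}\times\mathcal O(n)\times\cv$ define
\[
C=S\odot S,\qquad A=Q(\La+V)Q^T,\qquad G(X)=C-A .
\]
The matrix $A$ always has the prescribed spectrum, so each zero of $G$ solves the
NIEP. We call a zero a \emph{positive solution} if $C$ is positive.

Give $\cm$ the metric of the ambient Euclidean space, and let $P_\cv$ be the
orthogonal projection onto $\cv$. By \cite[Appendix A]{ZBJ},
\begin{equation}\label{eq:adj}
\DG(X)^*[Z]=\Bigl(2S\odot Z,\ \tfrac12\bigl([A,Z^T]+[A^T,Z]\bigr)Q,\
-P_\cv(Q^TZQ)\Bigr).
\end{equation}
Hence $H(X)=\DG(X)\circ\DG(X)^*$ satisfies
\begin{equation}\label{eq:Hlow}
H(X)\succeq 4\min_{i,j}C_{ij}\cdot\mathrm{id}.
\end{equation}

\subsection{Riemannian inexact Newton-CG method}

At points where $S$ has no zero entry we use the retraction
\[
R_X(\xi_S,\xi_Q,\xi_V)=\bigl(S\odot\exp(\xi_S\oslash S),\ \qf(Q+\xi_Q),\
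V+\xi_V\bigr).
\]
Here $\qf$ is the orthogonal factor of the QR decomposition whose triangular
factor has positive diagonal. We write $C^k,A^k,G^k,H_k$ for the values at
$X^k$, and $g_k=\|G^k\|$.

\begin{algorithm}[Riemannian inexact Newton-CG method]\label{alg}\mbox{}
\begin{description}
\item[Step 0.] Choose $X^0\in\cm$ such that $S^0$ has no zero entry, parameters
$\sigma_{\max},\eta_{\max},t\in(0,1)$, and $0<\theta_{\min}<\theta_{\max}<1$.
Set $k=0$.
\item[Step 1.] Stop if $g_k=0$. Put $\sigma_k=\min\{\sigma_{\max},g_k\}$. Run CG
on $(H_k+\sigma_k)Z=-G^k$, starting from zero, until the iterate $Z^k$ and its
residual $\varrho^k=(H_k+\sigma_k)Z^k+G^k$ satisfy
\begin{equation}\label{eq:tol}
\|\varrho^k\|\le\min\{\eta_{\max},g_k\}\,g_k,\qquad
\|\varrho^k\|\le\tfrac14\|H_kZ^k\|.
\end{equation}
Put $\Delta X^k=\DG(X^k)^*[Z^k]$ and $\widehat\eta_k=\|G^k+H_kZ^k\|/g_k$.
\item[Step 2.] Starting from $\theta=1$, multiply $\theta$ by factors in
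$[\theta_{\min},\theta_{\max}]$ until
\begin{equation}\label{eq:ls}
\|G(R_{X^k}(\theta\Delta X^k))\|\le\bigl(1-t\theta(1-\widehat\eta_k)\bigr)g_k .
\end{equation}
Call the accepted value $\theta_k$ and set $X^{k+1}=R_{X^k}(\theta_k\Delta X^k)$.
\item[Step 3.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

If the algorithm stops, we regard the sequence as constant from then on.
Algorithm 2.1 of \cite{ZBJ} differs in two respects. It updates $S$ by
$S+\xi_S$, and in place of the second test in \eqref{eq:tol} it demands
$\widehat\eta_k\le\widehat\eta_{\max}$ for a fixed $\widehat\eta_{\max}<1$. With
our retraction,
\begin{equation}\label{eq:log}
\log C^{k+1}=\log C^k+4\theta_kZ^k .
\end{equation}
Thus $C^k$ stays positive and $H_k$ is positive definite by \eqref{eq:Hlow}. In
exact arithmetic, which we assume throughout, CG therefore meets \eqref{eq:tol}
in at most $n^2$ steps, each of cost $O(n^3)$.

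\section{Convergence analysis}\label{sec:conv}

Unless stated otherwise, implied constants in this section depend only on the
parameters of Step 0 and on an upper bound for $g_0$. They do not depend on $n$.

\subsection{Global convergence}

We begin with two lemmas on a single iteration. The first is proved in
Appendix \ref{app:A}.

\begin{lemma}\label{lem:step}
If $g_k\le g_0$, then $\sigma_k\le g_k\lesssim\sigma_k$, $\|Z^k\|\lesssim1$ and
$\|\Delta X^k\|^2\lesssim g_k$. For $0\le\theta\le1$,
\begin{align}
\|R_{X^k}(\theta\Delta X^k)-X^k\|&\lesssim\theta\|\Delta X^k\|,\label{eq:disp}\\
\|G(R_{X^k}(\theta\Delta X^k))-G^k-\theta H_kZ^k\|
&\lesssim(1+\|A^k\|)\,\theta^2\|\Delta X^k\|^2.\label{eq:taylor}
\end{align}
These estimates use only the first test in \eqref{eq:tol}, and they also hold for
the additive update of $S$.
\end{lemma}

\begin{lemma}\label{lem:desc}
Let $p_k=-\ip{G^k}{H_kZ^k}$. Step 2 terminates, and
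\begin{equation}\label{eq:desc}
p_k\ge\tfrac34\|H_kZ^k\|^2+\sigma_k\|\Delta X^k\|^2>0,\qquad
\theta_k\gtrsim\frac1{1+\|A^k\|},\qquad
g_k-g_{k+1}\ge\frac{t\theta_kp_k}{3g_k}.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$. We have $G=\varrho-HZ-\sigma Z$ and
$\ip Z{HZ}=\|\Delta X\|^2$. Together with \eqref{eq:tol}, which forces $Z\ne0$,
this gives the first inequality. Consequently
\[
\|G+\theta HZ\|^2\le g^2-2\theta p+\tfrac43\theta^2p .
\]
Taking $\theta=1$ gives $(1-\widehat\eta)g\ge p/(3g)$, so \eqref{eq:ls} implies
the last inequality. Also $(1-\widehat\eta)g\le p/g$, because
$\|G+HZ\|\ge\ip G{G+HZ}/g$. By \eqref{eq:taylor} and
$\|\Delta X\|^2\lesssim p/g$, there is a constant $L$ such that
\[
\|G(R_X(\theta\Delta X))\|\le g-\theta\bigl(1-L(1+\|A\|)\theta\bigr)p/g .
\]
Hence every $\theta\le(1-t)/(L(1+\|A\|))$ is accepted.
\end{proof}

The next result explains why we replace the test
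$\widehat\eta_k\le\widehat\eta_{\max}$. If it can be met at every iteration, then
both hypotheses of \cite[Theorem 3.5]{ZBJ} are superfluous.

\begin{proposition}\label{prop:orig}
Suppose that Algorithm 2.1 of \cite{ZBJ}, with $\overline\sigma_{\max}>0$,
generates an infinite sequence. Then this sequence converges to a zero of $G$,
and $g_k\to0$ at least linearly.
\end{proposition}

\begin{proof}
Let constants depend also on $\widehat\eta_{\max}$. By \eqref{eq:ls},
$g_k-g_{k+1}\gtrsim\theta_kg_k$. Lemma \ref{lem:step} then gives
\[
\|X^{k+1}-X^k\|\lesssim\theta_k\sqrt{g_k}\lesssim\sqrt{g_k}-\sqrt{g_{k+1}} .
\]
So the sequence converges, and $A^k$ is bounded. The right side of
\eqref{eq:taylor} is now $O(\theta^2g_k)$, while
$\|G^k+\theta H_kZ^k\|\le(1-\theta(1-\widehat\eta_k))g_k$. Thus $\theta_k$ is
bounded away from zero, and the linear rate follows.
\end{proof}

In particular, for a list that is not realizable the test must become impossible
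to meet. We return to Algorithm \ref{alg}, which has no such breakdown. For
$g(X)=\|G(X)\|>0$ define the slope
\[
\chi(X)=\max\Bigl\{\frac{\ip{G(X)}{\DG(X)[v]}}{g(X)}\ \Bigm|\
v\in T_X\cm,\ \|v\|^2+\frac{\|\DG(X)[v]\|^2}{g(X)}\le1\Bigr\}.
\]
It satisfies an inequality of \L ojasiewicz type.

\begin{lemma}\label{lem:KL}
For every $\overline X\in\cm$ there are $c>0$, $\beta\in(0,1)$ and a
neighbourhood of $\overline X$ in which
$\chi(X)\ge c\,(g(X)-g(\overline X))^\beta$ whenever $g(X)>g(\overline X)$.
\end{lemma}

\begin{proof}
Put $\bar g=g(\overline X)$ and
$\mathcal L_u=\{X\in\cm\mid\|X-\overline X\|\le1,\ g(X)=\bar g+u\}$. All objects
here are semialgebraic. We use two standard facts \cite{BCR}: a semialgebraic
family of nonempty sets has a semialgebraic selection, and a bounded
semialgebraic function of one variable has a convergent Puiseux expansion at
$0^+$.

Either $\mathcal L_u$ is empty for all small $u>0$, and there is nothing to
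prove, or it is nonempty for all small $u>0$. In the second case select a
minimizer $\gamma(u)$ of $\chi$ on the compact set $\mathcal L_u$. Its expansion
gives $\|\gamma'(u)\|=O(u^{-b})$ for some $b<1$. If $\bar g>0$, then
$\|\DG[\gamma']\|/\sqrt g=O(u^{-b})$ as well. If $\bar g=0$, then
$\|G(\gamma(u))\|=u$, so the expansion of $G(\gamma(u))$ begins with the first
power of $u$. In that case $\|\DG[\gamma']\|/\sqrt g=O(u^{-1/2})$. With
$\beta=\max\{b,1/2\}$ we conclude that
$1=\frac{d}{du}g(\gamma(u))\le\chi(\gamma(u))\,O(u^{-\beta})$.
\end{proof}

We can now prove convergence of the whole sequence without a rank condition.

\begin{theorem}\label{th:global}
If the sequence of Algorithm \ref{alg} has an accumulation point
$\overline X\in\cm$, then $\sum_k\theta_k\|\Delta X^k\|<\infty$ and
$X^k\to\overline X$. Moreover, for every zero $X^*$ of $G$ and every
neighbourhood of $X^*$, all runs started sufficiently close to $X^*$ converge
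within that neighbourhood.
\end{theorem}

\begin{proof}
For $v$ admissible in the definition of $\chi(X^k)$, Lemma \ref{lem:desc} gives
\[
\ip{G^k}{\DG(X^k)[v]}=\ip{\varrho^k-H_kZ^k}{\DG(X^k)[v]}
-\sigma_k\ip{\Delta X^k}{v}\lesssim\sqrt{p_kg_k}.
\]
Thus both $\chi(X^k)$ and $\|\Delta X^k\|$ are $\lesssim\sqrt{p_k/g_k}$, and
$g_k-g_{k+1}\gtrsim\chi(X^k)\,\theta_k\|\Delta X^k\|$.

The numbers $u_k=g_k-g(\overline X)$ decrease to zero. Let constants depend on
$\overline X$. While $X^k$ lies in the neighbourhood of Lemma \ref{lem:KL},
concavity gives
\[
\|X^{k+1}-X^k\|\lesssim\theta_k\|\Delta X^k\|
\lesssim u_k^{-\beta}(u_k-u_{k+1})\lesssim u_k^{1-\beta}-u_{k+1}^{1-\beta}.
\]
Start at an index $k$ for which $X^k$ is close to $\overline X$. By induction the
later iterates stay within $O(u_k^{1-\beta})$ of $X^k$, and the series converges.
The same argument with $u_k=g_k$, started at $k=0$, proves the last claim.
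\end{proof}

\subsection{Quadratic convergence}

We need a quantitative form of the usual local argument.

\begin{lemma}\label{lem:local}
For each $b\ge1$ there is $c_0\in(0,1/2]$, depending only on $b$ and the
parameters, with the following property. Suppose that $\|S^k\|+\|A^k\|\le b$,
$H_k\succeq\nu\,\mathrm{id}$ with $0<\nu\le1$, and $g_k\le c_0\nu$. Then the
sequence converges Q-quadratically to a positive solution, and
$g_{k+j}\le\nu\,2^{-2^j}$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Let constants depend on $b$. Suppose that $j\ge k$, $\|X^j-X^k\|\le1$ and
$H_j\succeq(\nu/4)\mathrm{id}$. Since $\|(H_j+\sigma_j)Z^j\|\le2g_j$,
\[
\|Z^j\|\le8g_j/\nu,\qquad\|\Delta X^j\|^2\le16g_j^2/\nu,\qquad
\|G^j+H_jZ^j\|=\|\varrho^j-\sigma_jZ^j\|\le9g_j^2/\nu .
\]
By \eqref{eq:taylor}, the full step has residual at most $Lg_j^2/\nu$ for a
constant $L\ge1$. If $Lc_0\le\min\{1/2,1-t\}$, this step is accepted and
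$g_{j+1}\le g_j/2$. The total displacement from $X^k$ is therefore
$\lesssim c_0\sqrt\nu$. Formula \eqref{eq:adj} is Lipschitz in $X$ in operator
norm, with a constant depending only on $b$. So for small $c_0$ the least
singular value of $\DG^*$ stays above $\sqrt\nu/2$, which closes the induction.

It follows that $Lg_{k+j}/\nu\le2^{-2^j}$ and that $X^j$ tends to a zero
$\overline X$ of $G$. Moreover
\[
\|X^{j+1}-\overline X\|\lesssim\nu^{-1/2}g_{j+1}\lesssim\nu^{-3/2}g_j^2
\lesssim\nu^{-3/2}\|X^j-\overline X\|^2 .
\]
The limit is positive by \eqref{eq:log}, since $\sum_j\|Z^j\|<\infty$.
\end{proof}

Surjectivity is replaced by the following condition of Mangasarian--Fromovitz
type. Nonnegative multipliers of this kind also occur in Laffey's theory of
extreme matrices \cite{L98}.

\begin{assumption}\label{ass}
The kernel of $\DG(\overline X)^*$ contains no nonzero nonnegative matrix.
\end{assumption}

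\begin{theorem}\label{th:quad}
If the sequence of Algorithm \ref{alg} has an accumulation point $\overline X$
that satisfies Assumption \ref{ass}, then $\overline X$ is a positive solution
and $X^k\to\overline X$ Q-quadratically. If a zero of $G$ satisfies
Assumption \ref{ass}, then every run started sufficiently close to it converges
Q-quadratically to a positive solution.
\end{theorem}

\begin{proof}
Constants may depend on the whole run. By Theorem \ref{th:global},
$X^k\to\overline X$ and $\sum_k\theta_k\|\Delta X^k\|<\infty$. Let $\mathcal I$ be
the set of positions of the zero entries of $\overline S$, and suppose that it is
nonempty.

By Assumption \ref{ass}, no nonzero nonnegative matrix supported on $\mathcal I$
is orthogonal to the range of $\DG(\overline X)$. By Gordan's theorem of the
alternative, there is a tangent vector $\xi$ such that $\DG(\overline X)[\xi]$ is
positive on $\mathcal I$. Let $\xi^k$ be the orthogonal projection of $\xi$ onto
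$T_{X^k}\cm$, and put
\[
E^k=\DG(X^k)[\xi^k],\qquad U_k=-\ip{E^k}{\log C^k}.
\]
Then $\|E^{k+1}-E^k\|\lesssim\theta_k\|\Delta X^k\|$ and
$\ip{E^k}{Z^k}=\ip\xi{\Delta X^k}$. For large $k$, the entries of $E^k$ on
$\mathcal I$ are bounded below by a positive number, and those of $\log C^k$ are
negative. Outside $\mathcal I$ the entries of $\log C^k$ are bounded. Hence
$1+\|\log C^k\|_1\lesssim U_k+c$ for a suitable $c$. By \eqref{eq:log} and
$\|Z^k\|\lesssim1$,
\[
U_{k+1}-U_k=-\ip{E^{k+1}-E^k}{\log C^{k+1}}-4\theta_k\ip\xi{\Delta X^k}
\lesssim\theta_k\|\Delta X^k\|\,(U_k+c).
\]
The factors $\theta_k\|\Delta X^k\|$ are summable, so $U_k$ is bounded above.
Then $\log C^k$ is bounded, contrary to $\mathcal I\ne\emptyset$.

Thus $\overline C$ is positive, and the $H_k$ are uniformly positive definite.
From $G^k=\varrho^k-H_kZ^k-\sigma_kZ^k$ we get $g_k\lesssim\|H_kZ^k\|$. Now
\eqref{eq:desc} gives $g_k-g_{k+1}\gtrsim g_k$, so $g_k\to0$ and
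Lemma \ref{lem:local} applies.

Assumption \ref{ass} is an open condition, by compactness of the set of
nonnegative matrices of norm one. The second claim therefore follows from the
first and Theorem \ref{th:global}.
\end{proof}

\begin{example}
Let $\La=\Diag(1,0)$, $Q=I$, $V_{12}=1$ and
$S=\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$. This is a zero of
$G$. By \eqref{eq:adj}, the kernel of $\DG^*$ is spanned by
$\left[\begin{smallmatrix}0&0\\-1&1\end{smallmatrix}\right]$. So $\DG$ is not
surjective, but Assumption \ref{ass} holds, and every nearby run converges
quadratically to a positive solution.
\end{example}

\subsection{Iteration bounds}

We now replace the assumptions on the iterates by a condition on the data.
Consider the affine space
\begin{equation}\label{eq:slice}
\ca(Q)=\{Q(\La+V)Q^T\mid V\in\cv\}.
\end{equation}
The condition is that $\ca(Q^0)$ contain a positive matrix. In any run that tends
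to a positive solution, $\ca(Q^k)$ has this property for all large $k$.

\begin{theorem}\label{th:poly}
There are $c_1,c_2>0$, depending only on the parameters of Step 0, such that the
following holds. Let $A^*\in\ca(Q^0)$, $\tau>0$ and $K\ge1$ satisfy
\[
A^*_{ij}\ge\tau/K,\quad C^0_{ij}\ge\tau/K\quad\text{for all }i,j,\qquad
\|A^*\|,\ \|A^0\|,\ \|C^0\|\le\tau\le c_1K^{-18}.
\]
Then, for some $N\le c_2K^6$, the matrix $A^N$ is positive and hence solves the
NIEP exactly. Moreover $g_{N+j}\le\tau2^{-2^j}$ for $j\ge0$, and the sequence
converges Q-quadratically to a positive solution.
\end{theorem}

The bound on $\tau$ is a normalization. Multiplying $\La$, $V^0$, $C^0$ and $A^*$
by a common factor changes $\tau$ and leaves $K$ unchanged.

\begin{proof}
The hypotheses imply $n\le K$. For small $c_1$ we have
$g_0\le2\tau\le\sigma_{\max}$, so $\sigma_k=g_k$ and $\|Z^k\|\le2$. Let $N$ be an
integer with $N^3\tau\le1$. The constants below do not depend on $N$, which is
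fixed at the end.

\emph{Displacement.} By \eqref{eq:desc},
$\sum_k\theta_k\|\Delta X^k\|^2\le3g_0/t\lesssim\tau$. By \eqref{eq:disp} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:near}
\|X^k-X^0\|\lesssim\sqrt{N\tau}\le1/N\qquad(k\le N).
\end{equation}
In particular $\|S^k\|+\|A^k\|\lesssim1$, and $\theta_k\ge\theta_*$ for a
constant $\theta_*>0$.

\emph{Entropy.} Write $A^*=Q^0(\La+V^*)(Q^0)^T$ and $y^k=\log(C^k\oslash A^*)$.
Put
\[
F_k=\tfrac14\sum_{i,j}A^*_{ij}\bigl(\exp(y^k_{ij})-1-y^k_{ij}\bigr)
+\tfrac12\|V^k-V^*\|^2 .
\]
The inequality $\log x\le x-1$ bounds the sum in $F_0$ by
$\sum(A^*_{ij}-C^0_{ij})^2/C^0_{ij}$, so $F_0\lesssim K\tau$. Let
$A_k^*=Q^k(\La+V^*)(Q^k)^T$. From \eqref{eq:adj}, \eqref{eq:log} and
$4\sum C^k_{ij}(Z^k_{ij})^2\le\|\Delta X^k\|^2$ we obtain
\begin{align*}
F_{k+1}-F_k
&=\theta_k\ip{C^k-A^*-Q^k(V^k-V^*)(Q^k)^T}{Z^k}
+O(\theta_k^2\|\Delta X^k\|^2)\\
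&=\theta_k\ip{G^k}{Z^k}+\theta_k\ip{A_k^*-A^*}{Z^k}
+O(\theta_k^2\|\Delta X^k\|^2).
\end{align*}
Here $\ip{G^k}{Z^k}\le\ip{\varrho^k}{Z^k}\le8\tau^2$, and
$\|A_k^*-A^*\|\lesssim\tau/N$ by \eqref{eq:near}. Summing gives
$F_k\lesssim K\tau$ for $k\le N$. Since $\exp(y)-1-y\ge|y|-1$, there is a constant
multiple $D$ of $K^2$ such that
\begin{equation}\label{eq:D}
\|y^k\|_1\le D,\qquad
\Bigl\|\sum_{k=a}^{b-1}\theta_kZ^k\Bigr\|=\tfrac14\|y^b-y^a\|\le D/2
\qquad(k\le N,\ a<b\le N).
\end{equation}

\emph{Contraction.} Let $T=\lfloor D/\theta_*\rfloor+1$. Fix $a$ with $a+T\le N$
and $g_a>0$, and put $\delta=1-g_{a+T}/g_a$. We claim that $\delta\gtrsim1/T$. We
may assume that $\delta<1$. By \eqref{eq:desc}, the sums over $a\le k<a+T$ satisfy
\[
\sum\|H_kZ^k\|^2\lesssim g_a^2\delta,\qquad
\sum\|\Delta X^k\|^2\lesssim g_a\delta .
\]
For these $k$, \eqref{eq:taylor} and $g_kZ^k=\varrho^k-H_kZ^k-G^k$ give
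\[
\|g_kZ^k+G^a\|\le\|G^k-G^a\|+\tfrac54\|H_kZ^k\|\lesssim g_a\sqrt{T\delta}.
\]
If $T\delta$ were below a small constant, the left side would be at most $g_a/2$.
Then $-\ip{Z^k}{G^a/g_a}\ge1/2$ for all these $k$. This gives
$\|\sum\theta_kZ^k\|\ge\theta_*T/2>D/2$, contradicting \eqref{eq:D}. The claim
follows.

\emph{Conclusion.} Put $\nu=\tau\exp(-D)/K$. By \eqref{eq:D} and \eqref{eq:Hlow},
the entries of $C^k$ are at least $\nu$ and $H_k\succeq\nu\,\mathrm{id}$ for
$k\le N$. By the claim, $O(TD)$ consecutive groups of $T$ iterations reduce the
residual from $2\tau$ to $c_0\nu$. So we may take $N=O(T^2D)=O(K^6)$, and
$N^3\tau\le1$ holds for small $c_1$. Then $A^N=C^N-G^N$ is positive, and
Lemma \ref{lem:local} gives the remaining assertions.
\end{proof}

\subsection{Random starting points}

Let
\[
s=\sum_{i=1}^n\la_i,\qquad
\eps=\frac1{\la_1}\Bigl(\sum_{i=2}^n|\la_i|^2\Bigr)^{1/2}.
\]
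We call $Q\in\mathcal O(n)$ a \emph{random basis} if its first column is
$\be/\sqrt n$ and its other columns form a uniformly distributed orthonormal
basis of $\be^\perp$. The next result is proved in Appendix \ref{app:B}.

\begin{theorem}\label{th:slice}
There are absolute constants $c_3>0$ and $c_4\ge1$ such that a random basis $Q$
has the following properties with probability at least $1-c_4(\eps^4+n^{-4})$.
\begin{enumerate}
\item[(i)] For each $\delta\in\R^n$ with $\be^T\delta=s$ and
$|\delta_j-s/n|\le c_3\la_1/n$ for all $j$, there is $A^*\in\ca(Q)$ with diagonal
$\delta$, off-diagonal entries at least $\la_1/(2n)$, and $\|A^*\|\le4\la_1$.
\item[(ii)] $\|P_\cv(Q^T\Diag(x)Q)\|\ge c_3\|x\|$ for all $x\perp\be$.
\end{enumerate}
\end{theorem}

Combining it with Theorem \ref{th:poly} gives a convergence theorem whose
hypotheses involve only the spectrum.

\begin{theorem}\label{th:random}
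Let $s>0$ and $K=8n\max\{1,\la_1/s\}$, and scale the list so that
$4\la_1\le c_1K^{-18}$. Start Algorithm \ref{alg} from
$S^0=\sqrt{\la_1/n}\,\be\be^T$, a random basis $Q^0$, and $V^0=0$. With
probability at least $1-17c_4\eps^4$, it produces a positive matrix with exactly
the prescribed spectrum within $c_2K^6$ iterations, and it converges
Q-quadratically to a positive solution.
\end{theorem}

\begin{proof}
We may assume that $\eps\le1$. Put $\tau=4\la_1$, so that
$\tau/K=\min\{\la_1,s\}/(2n)$. The conditions of Theorem \ref{th:poly} on $C^0$
and $A^0$ hold. If $\eps\le1/(2n)$, every entry of $A^0$ is at least
$\la_1/n-\eps\la_1\ge\la_1/(2n)$, and we take $A^*=A^0$. Otherwise
$n^{-4}\le16\eps^4$, and we take $A^*$ from Theorem \ref{th:slice} with
$\delta=(s/n)\be$.
\end{proof}

To see what this theorem covers, let $n$ be odd and let $\la_2,\dots,\la_n$ be
$\pm a\sqrt{-1}$ with $a=\eps\la_1/\sqrt{n-1}$. The first column of
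$A^0-\la_1\be\be^T/n$ is uniform on a sphere of radius $a\sqrt{1-1/n}$ in
$\{\be,e_1\}^\perp$. Its least entry is therefore
$-(1+o(1))\eps\la_1\sqrt{2\log n}/n$ in probability. So for any fixed $\eps>0$
the starting matrix has negative entries with probability tending to one.

For $\eps>1$ the same list has $\sum_i\la_i^2<0$ and is not realizable. Thus the
class of spectra in Theorem \ref{th:random} is an $\ell_2$ ball of optimal radius
up to a constant factor. It cannot be replaced by an $\ell_p$ ball of fixed radius
for any $p>2$.

\section{Extensions}\label{sec:ext}

If $s=0$, every solution has zero diagonal and $I\in\ker\DG^*$ by \eqref{eq:adj}.
Then neither surjectivity nor Assumption \ref{ass} holds at any solution. We treat
this case, and remove the dependence on $\la_1/s$, by using the formulation with
prescribed entries from \cite[Section 4]{ZBJ}.

Given a nonnegative vector $\delta$ with $\be^T\delta=s$, restrict $S$ to matrices
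with zero diagonal and put
\[
G_\delta(S,Q,V)=\Diag(\delta)+S\odot S-Q(\La+V)Q^T .
\]
We regard $G_\delta$ as a map into the space of matrices of trace zero. The
adjoint of its differential is the restriction of \eqref{eq:adj} to that space.
Algorithm \ref{alg} applies to $G_\delta$, with the retraction acting on the
off-diagonal entries of $S$.

\begin{theorem}\label{th:diag}
There is $c_5>0$, depending only on the parameters, such that the following holds.
Let $s\ge0$ and $\la_1\le c_5n^{-18}$, and let $\delta$ be a nonnegative vector as
in Theorem \ref{th:slice}(i). Start from $S^0=\sqrt{\la_1/n}\,(\be\be^T-I)$, a
random basis $Q^0$, and $V^0=0$. With probability at least
$1-c_4(\eps^4+n^{-4})$, the algorithm is well defined and converges
Q-quadratically to a zero of $G_\delta$. Its residuals satisfy
$g_{N+j}\le4\la_12^{-2^j}$ for some $N=O(n^6)$ and all $j\ge0$.
\end{theorem}

\begin{proof}
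Assume the conclusions of Theorem \ref{th:slice} and $\eps\le1$. Follow the proof
of Theorem \ref{th:poly} with $\tau=4\la_1$ and $K=8n$, restricting $y^k$ and the
sum in $F_k$ to off-diagonal entries. The identity for $F_{k+1}-F_k$ in terms of
the residual is unchanged, because $A^*$ has diagonal $\delta$. Two steps need an
additional argument.

Let $Z$ have trace zero, let $Z_{\rm o}$ be its off-diagonal part, and let
$\|Q-Q^0\|\le c_3/4$. By Theorem \ref{th:slice}(ii),
\begin{equation}\label{eq:off}
\|Z\|\lesssim\|Z_{\rm o}\|+\|P_\cv(Q^TZQ)\| .
\end{equation}
Hence $H_k$ is bounded below by a constant multiple of
$\min\{1,\min_{i\ne j}C^k_{ij}\}$. This replaces \eqref{eq:Hlow}. By induction,
using \eqref{eq:near} with $N$ larger than a constant, it also shows that the
first $N$ iterations are well defined.

Next let $Y=\sum_{k=a}^{b-1}\theta_kZ^k$. As in \eqref{eq:D},
$\|Y_{\rm o}\|\le D/2$. By \eqref{eq:adj} and \eqref{eq:near},
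\[
\|P_\cv((Q^0)^TYQ^0)\|\le\|V^b-V^a\|+O\bigl((b-a)/N\bigr)\lesssim1 .
\]
So $\|Y\|\lesssim D$ by \eqref{eq:off}. After $T$ is enlarged and $\nu$ is reduced
by constant factors, the rest of the proof applies. Lemma \ref{lem:local} is used
on matrices of trace zero, with positivity referring to off-diagonal entries.
\end{proof}

We record a consequence for solvability. For comparison, Guo \cite{Guo} showed
that $\la_1\ge2n\max_{i\ge2}|\la_i|$ suffices for realizability, and the criterion
of Laffey and \v Smigoc \cite{LS} requires $\operatorname{Re}\la_i\le0$ for
$i\ge2$.

\begin{corollary}
There is an absolute constant $\eps_0>0$ such that a list with $\eps\le\eps_0$ is
realizable if and only if $s\ge0$.
\end{corollary}

\begin{proof}
Necessity is clear. Choose $n_1$ with $c_4n_1^{-4}<1/2$, and put
$\eps_0=1/(2n_1)$. For $n\ge n_1$ use Theorem \ref{th:slice} with
$\delta=(s/n)\be$. For $n<n_1$ the matrix $A^0$ is positive, as in the proof of
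Theorem \ref{th:random}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the modified Newton-CG method, the surjectivity hypothesis of \cite{ZBJ} can
be weakened to a sign condition for all spectra. For spectra of positive trace in
a dimension-free $\ell_2$ ball, all hypotheses on the iterates can be dropped with
the stated probability, and the iteration count is polynomial in $n$ and
$\la_1/s$.

The iteration bounds have limitations. They use a scaling that keeps $Q^k$ close
to $Q^0$, and for fixed $Q^0$ the problem is a linear program. They therefore
describe the behaviour of the Newton iteration and do not claim a faster way of
solving the NIEP. We have not optimized the exponents or computed $c_4$, and we do
not claim that Theorem \ref{th:random} covers the test spectra of \cite{ZBJ}. We
report no numerical tests. Bounds at an arbitrary scale remain open.

\appendix
\section{Estimates for the retraction}\label{app:A}

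Here we prove Lemma \ref{lem:step}, dropping the index $k$. The bounds on $\sigma$
follow from its definition. Since $\|(H+\sigma)Z\|\le2g$, we have
$\|Z\|\le2g/\sigma$ and
\[
\|\Delta X\|^2=\ip Z{HZ}\le\|(H+\sigma)Z\|^2/(4\sigma)\le g^2/\sigma .
\]
Write $\theta\Delta X=(\xi_S,\xi_Q,\xi_V)$ and $R_X(\theta\Delta X)=(S_+,Q_+,V_+)$.
Then $S_+=S\odot\exp(2\theta Z)$ with $Z$ bounded. Hence
$\|S_+-S\|\lesssim\|\xi_S\|$ and
\[
\|S_+\odot S_+-C-2S\odot\xi_S\|=\|C\odot(\exp(4\theta Z)-\be\be^T-4\theta Z)\|
\lesssim\|\xi_S\|^2 .
\]
Both estimates are immediate for $S_+=S+\xi_S$.

Next write $Q+\xi_Q=Q_+U$ with $U$ upper triangular. Then $U^TU=I+\xi_Q^T\xi_Q$,
so $U^{-1}$ is a contraction and $U_{ii}\ge1$. The entries of $U-U^{-T}$ on and
above the diagonal dominate those of $U-I$ in absolute value. Since
$U-U^{-T}=U^{-T}\xi_Q^T\xi_Q$, we get
\[
\|Q_+-Q-\xi_Q\|=\|U-I\|\le\|\xi_Q\|^2 .
\]
This proves \eqref{eq:disp}. Expanding $Q_+(\La+V+\xi_V)Q_+^T$ and using
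$\|\La+V\|=\|A\|$ proves \eqref{eq:taylor}.

\section{Random bases}\label{app:B}

Here we prove Theorem \ref{th:slice}. Implied constants are absolute, apart from
indicated dependences and the order $p$ of a moment. By enlarging $c_4$ we may
assume that $\eps\le1$ and that $n$ is large. Put $P=I-\be\be^T/n$ and
$M=\mathrm{blkdiag}(0,M_1,\dots,M_\ell)$, so that $\|M\|=\eps\la_1$.

We use the following standard moment estimates. Let $U=[u_1,u_2]$ be a uniformly
distributed orthonormal frame in a subspace of dimension $d\ge n/4$ with
orthogonal projector $P_0$. For a fixed vector $x$ and fixed matrices $\Xi,\Theta$,
\begin{gather}
\|U^Tx\|_{L^p}\lesssim\frac{\|x\|}{\sqrt n},\qquad
\|\Xi U\|_{L^p}\lesssim\frac{\|\Xi\|}{\sqrt n},\qquad
\|U^T\Xi U\|_{L^p}\lesssim\frac{\|\Xi\|+|\tr P_0\Xi|}{n},\label{eq:m1}\\
\E\,U\Theta U^T=\frac{\tr\Theta}{d}P_0,\qquad
\E\,U^T\Xi U=\frac{\tr P_0\Xi}{d}I_2,\label{eq:m2}\\
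\E\,u_au_b^T\Xi u_cu_f^T=\alpha_1P_0\Xi P_0+\alpha_2P_0\Xi^TP_0
+\alpha_3\tr(P_0\Xi)P_0,\qquad|\alpha_i|\lesssim n^{-2}.\label{eq:m3}
\end{gather}
For \eqref{eq:m1}, write a uniform unit vector as a normalized Gaussian vector,
whose direction and length are independent, and use the moment bounds for Gaussian
linear and quadratic forms. The mixed term $u_1^T\Xi u_2$ is handled by
conditioning on $u_1$. The identities follow from orthogonal invariance, and the
$\alpha_i$ are mixed fourth moments of coordinates.

The main step is to choose the triangular part so that the columns of the
resulting matrix are flat.

\begin{lemma}\label{lem:flat}
Let $Q$ be a random basis and $u>0$. With probability $1-O(u^{-4}+n^{-4})$ there
are $B\in Q(M+\cv)Q^T$ and $r\in\R^n$ such that
\[
\bigl|(B-\tfrac{\tr M}{n}I)_{ij}\bigr|\le r_j\quad\text{for all }i,j,\qquad
(\avg_jr_j^4)^{1/4}\le u\|M\|/n .
\]
\end{lemma}

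\begin{proof}
We may assume that $\|M\|=n$. Let $m=\lfloor n/6\rfloor$. Divide the blocks of $M$
into three groups: $M_1,\dots,M_m$, the next $m$ blocks, and the rest. Each group
occupies at least $n/4$ indices. By the ordering of the blocks,
$\|M_k\|\lesssim\sqrt n$ for $k\le m$.

Write $M$ as the sum of its part in the first two groups and its part in the
third. It suffices to treat the two summands separately, since the resulting
matrices $B$ and vectors $r$ can be added. So we assume from now on that
$\|M\|\le n$, that $\|M_k\|\lesssim\sqrt n$ for $k\le m$, and that one of the last
two groups is zero. Call that group idle. Call the other one passive, and denote
its block diagonal matrix by $M^{\rm p}$.

\smallskip
\emph{Step 1: a joint construction of $Q$ and $B$.}
The state at time $k=0,\dots,m$ consists of an orthogonal decomposition
\[
\be^\perp=\operatorname{range}F\oplus\operatorname{range}Y\oplus
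\operatorname{range}\Pi
\]
and a matrix $B$. Here $F$ is an orthonormal frame with $2k$ columns, $Y$ is an
orthonormal frame of the size of the passive group, and $\Pi$ is an orthogonal
projector of rank $d\ge n/4$. With $N=YM^{\rm p}Y^T$, we maintain the property
\begin{equation}\label{eq:inv}
B=FX^T+\tfrac km N,\quad X^TF\text{ block upper triangular with diagonal blocks }
M_{m-k+1},\dots,M_m .
\end{equation}
Thus $\be^TB=0$, $\Pi B=0$ and $|\tr B|\le n^{3/2}$. Initially $Y$ is uniform and
$B=0$.

Given the state at time $k<m$, choose a uniform $2$-frame $U$ in
$\operatorname{range}\Pi$. Then choose a uniform $2$-frame $W$ in the orthogonal
complement of $\be$ and $U$, and let $w$ be its first column. Put $D=U-W$. The
matrix $O=I-DD^T$ is an orthogonal involution that exchanges $U$ and $W$ and fixes
$\be$. Define
\begin{gather*}
\widehat B=B+B\,\frac{2\Pi-d\,UU^T}{d-2}+\frac Nm,\qquad
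F'=[W,OF],\quad Y'=OY,\quad\Pi'=O(\Pi-UU^T)O,\\
B'=O\widehat BO+WM_{m-k}W^T-ww^T\Upsilon(I-WW^T).
\end{gather*}
The matrix $\Upsilon$ is a function of the current state and is chosen in Step 2.
We have $\widehat BU=0$, $U^T\widehat B=0$ and $\E\widehat B=B+N/m$.

To check \eqref{eq:inv}, write $\widehat B=F\widetilde X^T+\frac{k+1}mN$. Then
$\widetilde X^TF=X^TF$ and $\widetilde X^TU=0$. The new matrix $X'^T$ has the two
block rows $M_{m-k}W^T-W^Tww^T\Upsilon(I-WW^T)$ and $\widetilde X^TO$. Their
products with $W$ are $M_{m-k}$ and $0$, and $\widetilde X^TO\,OF=X^TF$. So
\eqref{eq:inv} is preserved.

The evolution of $(F,Y,\Pi)$ does not involve $B$, and its law is invariant under
orthogonal maps fixing $\be$. At time $m$, form $Q$ from $\be/\sqrt n$ and $F$,
placing $Y$ in the passive positions and a uniform basis of
$\operatorname{range}\Pi$ in the idle ones. By invariance $Q$ is a random basis. By
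\eqref{eq:inv}, $BP\in Q(M+\cv)Q^T$.

\smallskip
\emph{Step 2: the potential.}
Let $\varphi(x)=x^8/(1-x^2)^4$ for $|x|<1$ and $\varphi(x)=+\infty$ otherwise. Put
\[
z_j=\bigl(B_{jj}-\tr B/n,\ Ne_j/\sqrt n\bigr)\in\R^{n+1},\qquad
\Phi_j(\rho)=\frac1n\sum_{i\ne j}\varphi(B_{ij}/\rho)+\frac{\|z_j\|^8}{\rho^8}.
\]
For a small absolute constant $\omega\le1/2$, fixed in Step 4, define
\[
\Psi=\min_{v\in\R^n,\ v\ge0}\ \avg_j\,r_j^4\bigl(\omega+\Phi_j(r_j)\bigr),\qquad
r_j^4=1+v_j+\avg_lv_l .
\]
The objective is convex, lower semicontinuous and coercive. Let $r_j$ now denote
the values at the minimizer of least norm, and put $r_*=\min_jr_j\ge1$. Then
$\avg_jr_j^4\le2r_*^4$.

The function $\rho^4\Phi_j(\rho)$ is $\rho^{-4}$ times a nonincreasing function.
Its derivative with respect to $\rho^4$ is therefore at most $-\Phi_j$. So the
derivative of the objective with respect to $v_j$ is at most
$(2\omega-\Phi_j(r_j))/n$, and minimality gives
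\begin{equation}\label{eq:Phi}
\Phi_j(r_j)\le2\omega\qquad\text{for every }j .
\end{equation}
In particular $|B_{ij}|<r_j$ for $i\ne j$, $\|z_j\|\le r_j$, and
$|B_{jj}|\le r_j+\sqrt n$. It follows that
\begin{equation}\label{eq:rows}
\|Be_j\|+\|Ne_j\|\lesssim\sqrt n\,r_j,\qquad
\|B^Te_i\|\lesssim\sqrt n\,r_*,\qquad\|B\|\lesssim nr_* .
\end{equation}

Let $\gamma_j\in\R^n$ have entries $\varphi'(B_{ij}/r_j)$ for $i\ne j$, and $j$th
entry zero. With an absolute constant $\Gamma\ge1$, also fixed in Step 4, set
\[
\Upsilon e_j=\Gamma\sqrt n\,r_j\,\gamma_j/\|\gamma_j\|,
\]
or zero if $\gamma_j=0$. Then $\tr\Upsilon=0$ and $\|\Upsilon\|\lesssim\Gamma nr_*$.

\smallskip
\emph{Step 3: moments of one increment.}
In this step and the next, expectations are conditional on the current state.
Write $B'-B=\Xi=\Xi^0+\Xi^1$, where $\Xi^1=-ww^T\Upsilon(I-WW^T)$ and
\[
\Xi^0=(\widehat B-B)+DW^T\widehat B+\widehat BWD^T+D(W^T\widehat BW)D^T
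+WM_{m-k}W^T .
\]
By \eqref{eq:m1} and \eqref{eq:rows},
$\|(\widehat B-B)_{ij}\|_{L^p}\lesssim r_j/\sqrt n$. So $\widehat B$ satisfies the
bounds \eqref{eq:rows} in $L^p$. The frame $W$ is uniform in the range of
$P_0=P-UU^T$, which has rank $n-3$. We have $P_0\widehat B=\widehat B$, and
$\tr\widehat B=\tr B+\tr N/m=O(n^{3/2})$ does not depend on $U$. Also
$|\tr P_0\Upsilon|\le3\|\Upsilon\|$ because $\tr\Upsilon=0$. Hence
\[
\|W^T\widehat BW\|_{L^p}\lesssim r_*+\sqrt n,\qquad
\|W^T\Upsilon W\|_{L^p}\lesssim\Gamma r_* .
\]
Applying \eqref{eq:m1} and H\"older's inequality to each term gives
\begin{equation}\label{eq:noise}
\|\Xi_{ij}\|_{L^p}\lesssim\Gamma r_j/\sqrt n\qquad\text{for all }i,j .
\end{equation}

For the means, average first over $W$ and then over $U$. Terms that are odd in $W$
vanish, and $\E P_0=P-2\Pi/d$. With $\overline B=B+N/m$, \eqref{eq:m2} and
\eqref{eq:m3} give
\begin{equation}\label{eq:mean}
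\E\,\Xi^0=\frac Nm-\frac{2(\overline B+\overline BP)}{n-3}+\alpha P+\beta\Pi+E_0,
\qquad\E\,\Xi^1=-\frac{P\Upsilon}{n-3}+E_1 .
\end{equation}
Here $|\alpha|+|\beta|\lesssim n^{-1/2}$, $\|E_0\|\lesssim r_*/n$ and
$\|E_1e_j\|\lesssim\Gamma r_j/n$. In particular, by \eqref{eq:rows},
\begin{equation}\label{eq:drift}
\|\E\,\Xi^0e_j\|\le c_*r_j/\sqrt n
\end{equation}
with an absolute constant $c_*$ that is independent of $\Gamma$ and $\omega$.

Since $NU=0$ and $N'=ONO$, we have $\|N'e_j\|=\|Ne_j+NWD^Te_j\|$. Thus
$\|z_j'\|=\|z_j+h_j\|$, where
\[
h_j=\bigl(\Xi_{jj}-\tr\Xi/n,\ NWD^Te_j/\sqrt n\bigr).
\]
By \eqref{eq:m1} and \eqref{eq:noise}, $\|h_j\|_{L^p}\lesssim\Gamma r_j/\sqrt n$.
The second component has mean $-2Ne_j/((n-3)\sqrt n)$. For the first component use
\eqref{eq:mean} and the following facts: $P$ has constant diagonal,
$|B_{jj}-\tr B/n|\le r_j$, $|(\overline B\be)_j|\lesssim nr_*$, and
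$|(P\Upsilon)_{jj}|\le\Gamma r_j$. The result is
\[
\|\E h_j\|\lesssim(\Gamma r_j+\zeta_j)/n,\qquad
\zeta_j=|N_{jj}-\tr N/n|+\sqrt n\,|\Pi_{jj}-d/n| .
\]
Expanding the eighth power and using $\|z_j\|\le r_j$, we obtain
\begin{equation}\label{eq:z}
\E\|z_j'\|^8\le\|z_j\|^8+O_\Gamma\bigl(r_j^7(r_j+\zeta_j)/n\bigr).
\end{equation}

\smallskip
\emph{Step 4: the barrier.}
Fix $j$, and put $x_i=B_{ij}/r_j$ for $i\ne j$ and $a=\|\gamma_j\|/\sqrt n$. We have
$0\le\varphi''(x)\lesssim(1-|x|)^{-6}$. For $|x|>1/2$ we also have
$\varphi(x)\gtrsim(1-|x|)^{-4}$ and $|\varphi'(x)|\gtrsim(1-|x|)^{-5}$. By
\eqref{eq:Phi}, $1-|x_i|\gtrsim n^{-1/4}$, and only $O(\omega n)$ indices have
$|x_i|>1/2$. Apply the Cauchy--Schwarz inequality on those indices, writing
$(1-|x|)^{-6}=(1-|x|)^{-5}(1-|x|)^{-1}$. This gives
\begin{equation}\label{eq:CS}
\frac1n\sum_{i\ne j}(1-|x_i|)^{-6}\lesssim1+\sqrt\omega\,a,\qquad
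\frac{|\be^T\gamma_j|}{n}\lesssim1+\sqrt\omega\,a .
\end{equation}

Let $\mathcal E$ be the event that $|\Xi_{il}|\le n^{-1/3}r_l$ for all $i,l$. By
\eqref{eq:noise} with large $p$, it fails with probability at most $n^{-10}$ when
$n$ is large. On $\mathcal E$, each $x_i$ moves by at most $(1-|x_i|)/2$. Hence
\[
\frac1n\sum_{i\ne j}\varphi(B'_{ij}/r_j)\le\frac1n\sum_{i\ne j}\varphi(x_i)
+\frac{\gamma_j^T\Xi e_j}{nr_j}
+O\Bigl(\frac1n\sum_{i\ne j}\frac{\Xi_{ij}^2}{r_j^2(1-|x_i|)^6}\Bigr).
\]
By \eqref{eq:noise} and \eqref{eq:CS}, the last term has mean
$O(\Gamma^2(1+\sqrt\omega a)/n)$. For the linear term, note that
$\|P\gamma_j\|^2=n(a^2-(\be^T\gamma_j/n)^2)$. So \eqref{eq:mean} and
\eqref{eq:drift} give, for large $n$,
\[
\E\,\frac{\gamma_j^T\Xi e_j}{nr_j}
\le\frac1n\Bigl((c_*+1)a-\Gamma\bigl(a-|\be^T\gamma_j|/n\bigr)\Bigr).
\]
Restricting this expectation to $\mathcal E$ changes it by at most $a/n$, by
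\eqref{eq:noise} and the Cauchy--Schwarz inequality. Altogether, the mean of the
new barrier sum on $\mathcal E$ exceeds the old sum by at most
\[
\frac1n\Bigl((c_*+2-\Gamma)a+c\,\Gamma^2(1+\sqrt\omega\,a)\Bigr),
\]
where $c$ is absolute. Choose $\Gamma=c_*+3$, and then choose $\omega$ so that
$c\,\Gamma^2\sqrt\omega\le1$. The excess is then $O(1/n)$, however large $a$ is.

\smallskip
\emph{Step 5: conclusion.}
Bound the new potential $\Psi'$ by using the old minimizer $v$. Step 4,
\eqref{eq:z}, the inequality $r^3\zeta\le r^4+\zeta^4$ and
$\avg_jr_j^4\le\Psi/\omega$ give
\[
\E[\Psi'1_{\mathcal E}\mid\text{state}]
\le\bigl(1+O(1/n)\bigr)\Psi+O(1/n)\avg_j\zeta_j^4 .
\]
We now take unconditional expectations. At each time the laws of $N$ and $\Pi$ are
invariant under orthogonal maps fixing $\be$. Apply \eqref{eq:m1} to
$N-\frac{\tr N}{n-1}P$ and $\Pi-\frac d{n-1}P$, which have trace zero. This gives
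$\E\zeta_j^4\lesssim1$. At time zero, the choice $v_j=\|z_j\|^4$ and \eqref{eq:m1}
give $\E\Psi\lesssim1$.

Iterate over the $m\le n$ steps. On the event that $\mathcal E$ occurs at every
step, which has probability at least $1-n^{-9}$, the final potential has
expectation $O(1)$. Markov's inequality then gives $\avg_jr_j^4\le u^4$ with
probability $1-O(u^{-4}+n^{-9})$.

Finally, $\tr BP=\tr B=\tr M$, and the entries of $BP-B$ are $O(r_*)$ by
\eqref{eq:rows}. So $BP$ satisfies the required bounds after $r$ and $u$ are
multiplied by a constant.
\end{proof}

The second lemma allows us to adjust the diagonal.

\begin{lemma}\label{lem:diag}
With probability $1-O(n^{-4})$, a random basis $Q$ has the following two
properties. First, $\|P_\cv(Q^T\Diag(x)Q)\|\gtrsim\|x\|$ for all $x\perp\be$.
Second, each $y\perp\be$ is the diagonal of some $E\in Q\cv Q^T$ with
$|E_{ij}|\lesssim n^{-1/4}\|y\|_4$ for $i\ne j$.
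\end{lemma}

\begin{proof}
Let $J$ be the projector onto the first $1+2\lfloor n/4\rfloor$ columns of $Q$. Fix
$i$. By invariance, for $l\ne i$,
\[
J_{li}=(1-\alpha)/n+\sqrt{\alpha(1-\alpha)(1-1/n)}\ \xi_l .
\]
Here $\alpha$ is a beta variable with both parameters $n/4+O(1)$, and $\xi$ is a
uniform unit vector in $\{\be,e_i\}^\perp$. Represent $\xi$ as a centred and
normalized Gaussian vector in $n-1$ coordinates. Standard tail bounds for sums of
independent variables, and a union bound over $i$, show that with probability
$1-O(n^{-4})$ every $i$ satisfies
\begin{equation}\label{eq:J}
\sum_{l\ne i}J_{il}^4\lesssim1/n,\qquad
\#\{l\ne i\mid J_{il}^2\ge c/n\}\ge3n/4,
\end{equation}
with an absolute constant $c>0$. Assume \eqref{eq:J}.

The matrix $E=J\Diag(x)(I-J)$ lies in $Q\cv Q^T$. Its diagonal is $Lx$, where
$(Lx)_i=\sum_{l\ne i}J_{il}^2(x_i-x_l)$. For $x\perp\be$ we have
$\sum_{i<l}(x_i-x_l)^2=n\|x\|^2$. The pairs with $J_{il}^2<c/n$ form a graph of
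degree at most $n/4$, so they contribute at most $(n/2)\|x\|^2$ to this sum.
Therefore
\[
\|P_\cv(Q^T\Diag(x)Q)\|^2\ge\|E\|^2=x^TLx\ge(c/2)\|x\|^2 .
\]
This is the first property. It also shows that $Lx=y$ has a solution with
$\|x\|\lesssim\|y\|\le n^{1/4}\|y\|_4$. The $i$th equation and \eqref{eq:J} give
\[
|x_i|\lesssim|y_i|+\|x\|/\sqrt n\lesssim\|y\|_4 .
\]
For $i\ne j$ we have $E_{ij}=J_{ij}x_j-\sum_lJ_{il}x_lJ_{lj}$. Separating the terms
$l=i,j$ and using \eqref{eq:J} again,
\[
|E_{ij}|\lesssim|J_{ij}|\,\|x\|_\infty+\|x\|/\sqrt n\lesssim n^{-1/4}\|y\|_4 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:slice}]
Part (ii) is contained in Lemma \ref{lem:diag}. For (i), put $\kappa=c_3\la_1/n$.
Apply Lemma \ref{lem:flat} with $u=c_3/\eps$, taking $B=0$ and $r=0$ if $\eps=0$.
This gives $B$ and $r$ with $(\avg_jr_j^4)^{1/4}\le\kappa$. Let $\bar r=\avg_jr_j$
and
\[
y_j=(B_{jj}-\tr M/n)+(r_j-\bar r)+(s/n-\delta_j).
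\]
Then $y\perp\be$ and $n^{-1/4}\|y\|_4\le4\kappa$. Take $E$ from
Lemma \ref{lem:diag} and set
\[
A^*=\frac{\la_1}{n}\be\be^T+B-E+\be(r-\bar r\be)^T .
\]
The last term lies in $Q\cv Q^T$, because the first column of $Q$ is $\be/\sqrt n$
and $r-\bar r\be\perp\be$. Hence $A^*\in\ca(Q)$, and its diagonal is $\delta$. For
$i\ne j$ we have $0\le B_{ij}+r_j\le2r_j$, so
\[
\la_1/n-O(\kappa)\le A^*_{ij}\le\la_1/n+2r_j+O(\kappa).
\]
If $c_3$ is small, these entries are at least $\la_1/(2n)$ and have total norm at
most $2\la_1$. Finally
$\|\delta\|\le(n^{-1/2}+\eps+c_3)\la_1\le2\la_1$, so $\|A^*\|\le4\la_1$.
\end{proof}

\end{document}
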